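# Limits of Edge Set Selection in Parallel Incremental Core Maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. maintain core numbers under a batch of edge insertions by splitting the batch into superior edge sets, each of which raises every core number by at most 1. This takes $O(\Delta)$ iterations, where $\Delta$ is the maximum degree of the batch, and they ask for other structures that serve the same purpose. We bound what any such structure can gain. We allow an arbitrary adaptive selection rule with failure probability inverse polynomial in the batch size, and give it all core numbers for free after each iteration. For every $\Delta$ there are instances with core numbers at most 12 on which two iterations suffice, yet a rule that guarantees even $\Delta-1$ iterations must read a constant fraction of the adjacency lists. For fixed $\Delta$, saving this one iteration is also impossible in polylogarithmic depth and polynomial work unless $\mathsf{P}\subseteq\mathsf{RNC}$, and in strongly sublinear time after polynomial preprocessing unless randomized SETH fails. For rules that read a sublinear number of adjacency lists, we determine the answer for every fixed batch up to a factor of 4. If the batch has h-index $h$ and core numbers rise by at most $D$, where $2\le D\le\Delta$, the optimal worst-case number of iterations lies between $\max\{D,h\}$ and $D+3h$.

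## I. Introduction

The core number of a vertex is the largest $i$ such that the vertex lies in a subgraph of minimum degree at least $i$. It is a standard measure of cohesion in network analysis, and all core numbers can be computed in linear time [4]. For a large graph that keeps changing, one prefers to update them. This is the *core maintenance* problem.

One inserted edge raises each core number by at most 1, but a batch of edges can raise it by more. Wang, Yu, Jin, Qian, Xie and Hua [1] showed that the bound of 1 still holds for a *superior edge set*, in which each vertex has at most one edge to a vertex of equal or larger core number. Their algorithm inserts one such set per iteration and treats different core numbers in parallel. It needs $O(\Delta)$ iterations for a batch of maximum degree $\Delta$. They close by asking for other structures that support parallel maintenance, and matchings [2] and joint edge sets [3] have since been proposed.

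We ask how far this line of work can go. Call an edge set a *unit set* if its insertion raises every core number by at most 1. If some core number rises by $D$ in total, then $D$ unit sets are needed. But $D$ can be much smaller than $\Delta$, so this leaves room for far better structures.

A structure is useful only if it can be found cheaply. We therefore study *selectors*: arbitrary algorithms that choose the next unit set and then receive the updated core numbers at no cost. Known lower bounds on computing core numbers do not apply to a selector, because it never has to compute one. It would also not suffice to show that unit sets are hard to recognize, because a selector may use any easily recognized subclass.

Our approach is to hide a trap in the graph. The trap involves two vertices of the batch, and it raises core numbers by 2 if each of them receives two particular edges in the same iteration. Before that iteration no core number has changed, so the free information reveals nothing. The location of the trap is the output of a circuit encoded in the graph. A selector that finishes too early must risk some location, and so it names one value that the circuit does *not* output. We show that even this is hard.

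The results are as follows. Randomized selectors may fail with probability $u^{-7}$, where $u$ is the number of endpoints of the batch, or 6 if there are fewer.

- **A lower bound for every batch.** Let $\sigma(B)$ be the least number of parts in a partition of the batch $B$ such that each part has at most one vertex of degree at least 2. To guarantee fewer than $\sigma(B)$ iterations, a selector must read $\Omega(n)$ adjacency lists of some large $n$-vertex graph on which two iterations suffice (Theorem 8). The same iteration bound holds for selectors of polylogarithmic depth and polynomial work on batches of polylogarithmic size, unless $\mathsf P\subseteq\mathsf{RNC}$ (Theorem 9). Under randomized SETH, it holds for selectors with polynomial preprocessing and strongly sublinear operation time, on batches up to a small polynomial size (Theorem 10).
- **The dependence on $\Delta$ cannot be improved.** In each of these settings, $\Delta$ iterations are necessary for some star forests, and $\Delta+1$ are necessary for some batches when $\Delta$ is even (Corollary 11). The latter equals the upper bound of [2].
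- **A matching selector.** Let $h$ be the largest integer such that $h$ vertices have at least $h$ edges each in $B$. A deterministic selector that reads at most $h$ adjacency lists uses at most $D+3h\le D+3\sqrt{2|B|}$ iterations (Theorem 12). For every fixed batch and $2\le D\le\Delta$, this is worst-case optimal up to a factor of 4 among selectors that read $o(n)$ lists (Theorem 13).

All results concern insertions processed through unit sets. They do not bound the running time of algorithms that process a batch in some other way.

Section II discusses earlier work and Section III fixes the model. Section IV contains the construction and the supporting lemmas. The lower bounds are proved in Section V and the upper bound in Section VI. Section VII lists the remaining questions.

## II. Related Work

Single-edge core maintenance was studied in [5], [6], and an index based on a peeling order was introduced in [7]. For batches, the closest works are [1]–[3]. The matching algorithm of [2] uses at most $\Delta+1$ iterations. Its authors suggest, on the basis of one example, that matchings may be a maximal structure in some sense. A joint edge set [3] takes all superior edges of several high-degree vertices at once, provided these vertices are at least three hops apart. We know of no earlier iteration lower bound, beyond the trivial bound $D$, that applies to arbitrary selection rules. Approximate core numbers can be maintained in parallel by different methods [8], [9].

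Earlier lower bounds concern the core numbers themselves. Computing cores is P-complete [10]. Incremental maintenance is unbounded in the locally persistent model [11]. Couto and Fernandes [12] proved lower bounds for dynamic cores under OMv and SETH, and Majewski and Pilipczuk [13] proved a SETH lower bound for approximate dynamic degeneracy.

Several of our tools are borrowed. Monotone circuits are simulated by peeling in [10], [12]. Our simulation differs in that the values of the gates are invisible in the core numbers until the trap is reached. Ruling out one value of a function is known as *elimination* [14], and Sivakumar [15] used list decoding to turn such information into a full solution. We decode with the Goldreich–Levin algorithm [16]. The splitting of variables and the rollback in Theorem 10 follow Abboud and Vassilevska Williams [17]. The idea of inserting a whole star at once, used in Section VI, comes from [3].

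## III. Problem Definitions

Graphs are simple and undirected, and $n$ denotes the number of vertices. The *$i$-core* $C_i(G)$ is the largest vertex set that induces a subgraph of minimum degree at least $i$. It may be empty or disconnected. The core number is $core_G(v)=\max\{i: v\in C_i(G)\}$. For an edge set $S$, we write $\deg_S(v,W)$ for the number of edges of $S$ from $v$ to $W$.

A *batch* for $G$ is a nonempty set $B$ of non-edges of $G$. We also regard $B$ as a graph on its set $V(B)$ of endpoints. Its maximum degree is $\Delta(B)$. Its degeneracy $d(B)$ is its largest core number. Its *h-index* $h(B)$ is the largest $h$ such that at least $h$ vertices have degree at least $h$ in $B$. Throughout,
$$D(G,B)=\max_v\,\bigl(core_{G+B}(v)-core_G(v)\bigr),\qquad u=\max\{6,|V(B)|\},\qquad k=d(B)+9 .$$
Note that $10\le k\le 3u$.

**Definition 1 (Unit Set).** A set $S$ of non-edges of $H$ is a *unit set* for $H$ if $core_{H+S}(v)\le core_H(v)+1$ for all $v$.

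For a unit set we have $C_{i+1}(H)\subseteq C_{i+1}(H+S)\subseteq C_i(H)$. This is the property that allows one process per core number in [1].

**Definition 2 (Selector).** A *selector* is a possibly randomized algorithm that receives $B$ and has access to the current graph and to a table of its core numbers. In each iteration it chooses a set of uninserted edges of $B$. The set is inserted, the table is updated, and the changes are reported, all at no cost to the selector. The selector *guarantees $r$ iterations* on $G$ if, with probability at least $1-u^{-7}$, it inserts all of $B$ within $r$ iterations and every chosen set is a unit set for the graph at that time.

A *probe* returns the whole neighbor set of one vertex. Reading the core table does not count as a probe. All cost bounds are worst-case bounds.

**Definition 3 (Two-Step Instances).** The class $\mathcal I(B,N)$ consists of the graphs $G$ with at most $N$ vertices and at most $N$ edges such that:

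(i) $B$ is a batch for $G$, and all core numbers of $G+B$ are at most $k+2$;

(ii) $B$ can be inserted into $G$ as two consecutive unit sets.

A selector for $\mathcal I(B,N)$ may be told $N$.

**Definition 4 (Star-Matching Number).** $\sigma(B)$ is the least number of parts in a partition of $B$ such that each part has at most one vertex of degree at least 2.

## IV. Theoretical Basis

We first relate $\sigma$ to familiar parameters. Let $\chi'$ denote the chromatic index.

**Lemma 1.** *(i) $\sigma(B)\ge h(B)$ for every batch $B$. (ii) If $B$ consists of $\chi'(F)$ vertex-disjoint copies of a graph $F$, then $\sigma(B)=\chi'(F)$.*

*Proof.* For (i), suppose that $B$ is split into fewer than $h=h(B)$ parts. Each of the $h$ vertices of largest degree has two edges in some part. Two of these vertices do so in the same part.

For (ii), a proper edge coloring shows that $\sigma(B)\le\chi'(F)$. In a valid partition with fewer parts, some copy of $F$ contains no vertex that has degree at least 2 in a part. That copy is then properly colored with fewer than $\chi'(F)$ colors, which is impossible. ∎

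### A. Hiding a Core Number Change

In this subsection and the next, $B$ is a batch with $\sigma(B)\ge2$. Let $d=d(B)$. Let $U$ be $V(B)$, padded with new vertices to size $u$, and order $U$ arbitrarily.

**Definition 5 (Pattern).** A *pattern* is a tuple $P=(W,c,c',j,j')$, where $W\subseteq U$ has six elements, $c<c'$ belong to $W$, and $j,j'$ are integers with
$$0\le j\le \deg_B(c,W)-2,\qquad 0\le j'\le\deg_B(c',W)-2 .$$
Its *support function* is
$$\lambda_P(c)=k-2-j,\quad \lambda_P(c')=k-2-j',\quad \lambda_P=k\text{ on }W\setminus\{c,c'\},\quad\lambda_P=0\text{ on }U\setminus W .$$

A pattern exists because $B$ has two vertices of degree at least 2. Since $j,j'\le3$, there are at most $16\binom u2\binom{u-2}4\le u^6$ patterns. Put $t=\lceil 6\log_2u\rceil$ and $M=2^t$, so that
$$u^6\le M<2u^6\qquad\text{and}\qquad u^{-7}<\frac1{3M}. \tag{1}$$
Fix a surjection $\pi$ from $\{0,1\}^t$ onto the patterns, stored as a table.

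Let $f:\{0,1\}^L\to\{0,1\}^t$, with $L\ge1$, be computed by a Boolean circuit of fan-in two and size $g$, where inputs count toward the size. We construct graphs $G_z$ for $z\in\{0,1\}^L$, all on the same vertex set. The graph $G_z$ will hide the pattern $P(z)=\pi(f(z))$.

**The network.** Append a table lookup of size $O(M(t+uk))=O(u^8)$ to the circuit. It has outputs $o(v,i)$ for $v\in U$ and $1\le i\le k$, and $o(v,i)$ is true exactly when $i\le\lambda_{P(z)}(v)$.

Remove negations by computing every gate together with its complement, and reduce fan-out with trees of copy gates. We obtain an acyclic network of $O(g+u^8)$ gates with the following form.

- There is one *source* gate. It has no predecessor and is always true.
- A *copy* gate has one predecessor. An AND or OR gate has two distinct predecessors.
- There are $2L$ *literal* gates, with values $z_i$ and $\neg z_i$. Each has one predecessor, which is a leaf of a tree of copy gates rooted at the source. That leaf has no other successor.
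- Every gate has at most two successors. The outputs $o(v,i)$ are distinct gates without successors.

**The graph.** Each gate $x$ is represented by ten vertices, forming sets $In(x)$, $Mid(x)$ and $Out(x)$ of sizes 2, 6 and 2. Each of these vertices has a *threshold* $\tau$.

| Vertex set | $\tau$ |
|---|---|
| $Mid(x)$ | 4 |
| $Out(x)$ | 6 |
| $In(x)$ for a copy, literal or OR gate | 8 |
| $In(x)$ for an AND gate | 10 |
| $In(\text{source})$ | 12 |

The vertices of $G_z$ are the gate vertices, the set $U$, and a set $A$ of *anchors*. Its edges are the following.

1. $Mid(x)$ is completely joined to $In(x)\cup Out(x)$.
2. For each wire $x\to y$, the set $Out(x)$ is completely joined to $In(y)$, unless $y$ is a literal gate that is false under $z$.
3. $In(\text{source})$ is completely joined to $U$.
4. Each $v\in U$ is joined to one vertex of $Out(o(v,i))$, for each $i\le k$.
5. The gates are divided into as few groups of at most $k$ gates as possible. Each group has its own clique of $k+3$ anchors. A gate vertex with threshold $\tau$ is joined to $k+2-\tau$ anchors of its group.

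The set $U$ is independent, so $B$ is a batch for $G_z$. The graph has $O(g+u^8)$ vertices and maximum degree $O(u)$. Its numbers of vertices and edges are both at most
$$\kappa_0\,k\,(g+u^8) \tag{2}$$
for an absolute constant $\kappa_0$. Each neighbor set depends on at most one bit of $z$. The construction does not evaluate the circuit.

**Lemma 2.** *Let $P(z)=(W,c,c',j,j')$, and let $T$ consist of $W$ and the vertices of all true gates. For $S\subseteq B$, put*
$$H=G_z+S,\qquad e=\deg_S(c,W)-j,\qquad e'=\deg_S(c',W)-j' .$$
*In $H$, the anchors have core number $k+2$, and the vertices outside $A\cup T$ have core number $k$. Moreover:*

*(i) if $e,e'\le0$, all vertices of $T$ have core number $k$;*

*(ii) if $e=e'=1$, all vertices of $T$ have core number $k+1$;*

*(iii) if $e,e'\ge2$, all vertices of $T$ have core number $k+2$.*

*Proof.* We proceed in four steps.

*Step 1: all core numbers lie between $k$ and $k+2$.* Every gate vertex has at least $\tau-2$ non-anchor neighbors, and hence degree at least $k$. The vertices of $U\cup A$ have degree at least $k+2$. This gives the lower bound.

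For the upper bound, we repeatedly delete vertices of degree at most $k+2$. All $Mid$ vertices have degree $k+2$ and are deleted first. Each remaining gate vertex outside $In(\text{source})$ then has at most four non-anchor neighbors and is deleted. While part of $U$ remains, one of its vertices has degree at most $d+2$, so all of $U$ is deleted. Then $In(\text{source})$ and finally the anchors are deleted. Hence $C_{k+3}(H)=\emptyset$. The anchors have core number exactly $k+2$ because of their cliques.

*Step 2: $C_{k+1}(H)\subseteq A\cup T$.* Let $K$ be $C_{k+1}(H)$ or $C_{k+2}(H)$. A gate vertex with at most $\tau-2$ non-anchor neighbors in $K$ has at most $k$ neighbors in $K$, so it is not in $K$. Call a gate *absent* if none of its vertices is in $K$.

If $In(x)\cap K=\emptyset$, then $x$ is absent. Indeed, each vertex of $Mid(x)$ has at most $2=\tau-2$ non-anchor neighbors in $K$, so it is not in $K$. Each vertex of $Out(x)$ then has at most $4=\tau-2$ such neighbors.

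Counting the neighbors of $In(y)$ now shows that a gate $y$ other than the source is absent in each of the following cases:

- $y$ is a false literal gate, where the count is at most 6;
- all predecessors of $y$ are absent, where the count is at most 6;
- $y$ is an AND gate with an absent predecessor, where the count is at most 8.

Induction in topological order gives two facts:

(a) every false gate is absent;

(b) if the source is absent, then every gate is absent.

For $v\in U\setminus W$, all gates $o(v,i)$ are false. If $K\cap(U\setminus W)$ were nonempty, one of its vertices would have at most $d$ neighbors in this set. By (a), that vertex would have at most $d+|W|+2=k-1$ neighbors in $K$, which is impossible. Thus $K\subseteq A\cup T$.

*Step 3: lower bounds on $T$.* Consider the subgraph of $H$ induced by $A\cup T$. Every vertex of a true gate has at least $\tau$ neighbors in $T$. For a vertex of $In(\text{source})$, these are the twelve vertices of $Mid(\text{source})\cup W$. So all gate vertices and anchors in this subgraph have degree at least $k+2$.

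A vertex $v\in W$ has degree $\lambda_{P(z)}(v)+2+\deg_S(v,W)$ in the subgraph. This equals $k+e$ for $c$ and $k+e'$ for $c'$, and it is at least $k+2$ for the other four vertices. Hence all vertices of $T$ have core number at least $k+\min\{e,e',2\}$. With Step 1, this proves (iii).

*Step 4: upper bounds on $T$.* Let $i\in\{1,2\}$, suppose that $e,e'<i$, and put $K=C_{k+i}(H)$. By Step 2 and the degrees computed in Step 3, neither $c$ nor $c'$ is in $K$. Each vertex of $In(\text{source})$ therefore has at most $10=\tau-2$ non-anchor neighbors in $K$. So the source is absent, and by (b) every gate is absent. A vertex of $W$ then has at most five neighbors in $K$. Thus $K\cap T=\emptyset$.

Taking $i=1$ proves (i). Taking $i=2$ and using Step 3 proves (ii). ∎

**Lemma 3.** *For every $z$, the core numbers of $G_z$ are $k+2$ on $A$ and $k$ elsewhere. If the quantity (2) is at most $N$, then $G_z\in\mathcal I(B,N)$.*

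*Proof.* The first claim is Lemma 2(i) with $S=\emptyset$.

By Definition 5, the batch has at least $j+1$ edges from $c$ to $W\setminus\{c,c'\}$, and at least $j'+1$ edges from $c'$ to this set. Let $S$ consist of exactly that many edges of each kind. Lemma 2(ii) applies to $S$, and Lemma 2(iii) applies to $B$. So $S$ and $B\setminus S$ are consecutive unit sets, and no final core number exceeds $k+2$. ∎

### B. Extracting Information from a Selector

A reduction cannot afford to supply a selector with true core numbers. We show that it is enough to report that nothing has changed. Write $\sigma=\sigma(B)$.

**Definition 6 (Blind Run).** A *blind run* on $z$ executes the selector on $G_z$ and $B$, but keeps the initial core table of Lemma 3 throughout. It records the sets $S_1,\dots,S_{\sigma-2}$ chosen in the first $\sigma-2$ iterations, and lets $S_{\sigma-1}$ be the set of all remaining edges. If the selector stops, acts illegally or is about to exceed its cost bound, all remaining edges go into the current set and the later sets are empty.

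By the definition of $\sigma$, some $S_r$ has two vertices $c<c'$ of degree at least 2. Take the first such $r$. Choose a six-element set $W\subseteq U$ that contains $c$, $c'$ and two $S_r$-neighbors of each, breaking all ties by a fixed rule. With $S_{<r}=S_1\cup\dots\cup S_{r-1}$, put
$$j=\deg_{S_{<r}}(c,W),\qquad j'=\deg_{S_{<r}}(c',W).$$
Then $(W,c,c',j,j')$ is a pattern. The blind run outputs a string $y\in\{0,1\}^t$ that $\pi$ maps to this pattern.

Once the sets are recorded, computing $y$ takes $u^{O(1)}$ time and no probes.

**Lemma 4.** *If the selector guarantees $\sigma-1$ iterations on $G_z$, then the output $y$ of the blind run satisfies $\Pr[y=f(z)]\le u^{-7}$.*

*Proof.* Fix random bits for which the true run, with correct core numbers, succeeds within $\sigma-1$ iterations. We show that the blind run with the same bits has $y\ne f(z)$.

Suppose that $y=f(z)$. Then the pattern found by the blind run is $P(z)$. Every subset of $S_{<r}$ has $e,e'\le0$. By Lemma 2(i), the initial table remains correct after each of $S_1,\dots,S_{r-1}$.

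It follows by induction on $i\le r$ that the true run chooses $S_i$ in iteration $i$. For $i\le\sigma-2$, the selector has seen the same information in both runs, so it makes the same legal choice within its cost bound. For $i=\sigma-1$, the successful true run must choose all remaining edges, as the blind run does.

After $S_r$ is inserted, we have $e,e'\ge2$. By Lemma 2(iii), this iteration raises the core numbers on $T$ from $k$ to $k+2$. This contradicts the success of the true run. ∎

The set $T$ contains vertices that are not endpoints of the batch. Hence Lemma 4 and the lower bounds of Section V remain valid if the endpoints of $B$ are allowed to rise by any amount in one iteration.

We next turn excluded values into a solution. Vectors and matrices are over $\mathbb F_2$. We use the following form of the Goldreich–Levin theorem [16]. Its standard proof is repeated in the Appendix to confirm the depth bound.

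**Lemma 5.** *Let $w\in\{0,1\}^b$. Suppose that a randomized procedure, given a uniform $r\in\{0,1\}^b$, returns $\langle r,w\rangle$ with probability at least $1/2+\alpha$. Then one can compute a list that contains $w$ with probability at least $3/4$. This takes $(b/\alpha)^{O(1)}$ non-adaptive calls to the procedure, and additional work $(b/\alpha)^{O(1)}$ and depth $\log^{O(1)}(b/\alpha)$.*

**Lemma 6.** *Let $w\in\{0,1\}^b$. Suppose that a randomized procedure, given a uniform $t\times b$ matrix $R$, returns $y\in\{0,1\}^t$ with $\Pr[y=Rw]\le 2/(3M)$. Then the conclusion of Lemma 5 holds for this procedure with $\alpha=1/(6M)$.*

*Proof.* Given $r$, choose a uniform nonzero $a\in\{0,1\}^t$. Choose $R$ uniformly subject to $a^{\mathsf T}R=r^{\mathsf T}$, by solving for one row at which $a$ is nonzero. Obtain $y$ from the procedure and return $\langle a,y\rangle+1$.

If $r$ is uniform, then $R$ is uniform and independent of $a$. So $(R,y)$ is independent of $a$. Conditioned on $y\ne Rw$, we therefore have $\langle a,y+Rw\rangle=1$ with probability $M/(2(M-1))$. In that event the returned bit equals $\langle a,Rw\rangle=\langle r,w\rangle$. The success probability is at least
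$$\Bigl(1-\frac2{3M}\Bigr)\frac{M}{2(M-1)}=\frac12+\frac1{6(M-1)} .$$
Now apply Lemma 5. ∎

### C. A Sufficient Condition for Unit Sets

The last lemma supports the upper bound. As in [1], the *core number of an edge* is the smaller of the core numbers of its endpoints.

**Lemma 7.** *Let $S$ be a set of non-edges of $H$. Suppose that, for each $i$ occurring as the core number in $H$ of an edge of $S$:*

*(i) the edges of $S$ with core number $i$ have a common endpoint $y_i$;*

*(ii) if $core_H(y_i)=i$, then in $H+S$ the vertex $y_i$ has at most $i+1$ neighbors belonging to $C_{i+1}(H)$.*

*Then $S$ is a unit set for $H$.*

*Proof.* Suppose that $Y=C_{\ell+2}(H+S)$ contains a vertex with core number $\ell$ in $H$. Let $i\le\ell$ be the minimum of $core_H$ on $Y$. Let $Y'$ be the set of vertices of $Y$ that attain this minimum, excluding $y_i$ if it is defined.

Take $v\in Y'$. Every edge of $S$ from $v$ to $Y$ has core number $i$, so it leads to $y_i$. Since $v$ has at least $i+2$ neighbors in $Y$ in $H+S$, it has at least $i+1$ neighbors in $Y'\cup C_{i+1}(H)$ in $H$. Thus $Y'\cup C_{i+1}(H)$ induces minimum degree at least $i+1$ in $H$, which forces $Y'=\emptyset$.

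So $y_i$ is defined and is the only vertex of $Y$ with core number $i$ in $H$. It has at least $i+2$ neighbors in $Y$ in $H+S$, and they all lie in $C_{i+1}(H)$. This contradicts (ii). ∎

## V. Lower Bounds for Incremental Core Maintenance

### A. Selectors with Few Probes

The first bound is unconditional and allows unlimited computation.

**Theorem 8.** *There is an absolute constant $\kappa$ with the following property. Let $\sigma(B)\ge2$ and $N\ge\kappa ku^8$. If a selector guarantees $\sigma(B)-1$ iterations on all of $\mathcal I(B,N)$, then it makes $\Omega(n)$ probes in the worst case on some graph of this class with $n=\Theta(N/k)$ vertices and maximum degree $O(u)$. All implied constants are absolute.*

*Proof.* Let $L$ be a multiple of $M$. Let $a_1,\dots,a_L$ list every vector of $\{0,1\}^t$ exactly $L/M$ times, and put
$$f(z)=\sum_{i=1}^L z_ia_i .$$
This function has a circuit of size $O(L+Mt)$: first take the parity of the bits attached to each vector, and then combine the $M$ parities. So (2) is at most $\kappa_1k(L+u^8)$ for an absolute constant $\kappa_1$.

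Set $\kappa=2\kappa_1$, and let $L$ be the largest multiple of $M$ not exceeding $N/(\kappa k)$. Since $N/(\kappa k)\ge u^8\ge M$, we have $L\ge N/(2\kappa k)\ge u^8/2$. Every $G_z$ belongs to $\mathcal I(B,N)$ by Lemma 3, and it has $\Theta(L)$ vertices.

Suppose that the selector makes fewer than $L/2$ probes on every $G_z$. Fix its random bits. The blind run is then a decision tree that reads fewer than $L/2$ bits of $z$.

A proper subspace of $\{0,1\}^t$ contains at most $L/2$ of the $a_i$. So at each leaf of the tree, the vectors of the unread bits span the whole space. If $z$ is uniform, then $f(z)$ is uniform conditioned on reaching that leaf. Hence $\Pr[y=f(z)]=1/M$.

Averaging over the random bits, some $z$ has $\Pr[y=f(z)]\ge1/M>u^{-7}$. This contradicts Lemma 4. ∎

For a fixed batch these graphs have bounded degree. So the theorem covers every rule that depends only on the core numbers and on a neighborhood of bounded radius around the batch. In particular, the superior degrees and constraint superior degrees [1] of vertices near the batch do not help.

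### B. Parallel Selectors

The next bound allows the selector to read the whole graph.

**Theorem 9.** *Let $B_N$ be batches with $\sigma(B_N)\ge2$ that can be constructed from $N$ in time $\log^{O(1)}N$. Suppose that a PRAM selector, with $N^{O(1)}$ work and $\log^{O(1)}N$ depth per iteration, guarantees $\sigma(B_N)-1$ iterations on $\mathcal I(B_N,N)$ for all large $N$. Then $\mathsf P\subseteq\mathsf{RNC}$.*

*Proof.* We solve the circuit value problem, which is P-complete [19]. Let $\Gamma$ be a circuit with $b$ gates and fixed inputs. Let $w\in\{0,1\}^b$ be the unknown vector of all its gate values. Take $N=b^2$ and $B=B_N$. Then $u$, $k$, $M$ and $\sigma(B)$ are polylogarithmic in $b$.

Let $f(R)=Rw$, where the input is a $t\times b$ matrix. A circuit of size $O(tb)$ for $f$ consists of a copy of $\Gamma$ followed by the matrix product. For large $b$, the quantity (2) is at most $N$, so $G_R\in\mathcal I(B,N)$ for all $R$.

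The graph $G_R$ is obtained from this circuit by local replacements and balanced trees, and its core table is given by Lemma 3. Both can be built in polynomial work and polylogarithmic depth. A blind run has fewer than $\sigma(B)$ iterations, so it meets the same bounds.

By Lemma 4 and (1), the blind run satisfies the hypothesis of Lemma 6. Making all calls in parallel, we obtain a list of polynomial length that contains $w$ with probability at least $3/4$. We check every string in the list against every gate of $\Gamma$ in parallel. Only $w$ passes, and it contains the output value of $\Gamma$. ∎

### C. Selectors with an Index

A selector might also keep global information, such as the peeling order of [7]. An *$(a,\varepsilon)$-indexed selector* is a word-RAM data structure with the following costs. It preprocesses an initial graph in time $O(N^a)$. It then handles single edge insertions in time $O(N^{1-\varepsilon})$ each, with core numbers supplied for free. When the batch arrives, it acts as a selector on the current graph and spends time $O(N^{1-\varepsilon})$ per iteration.

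*Randomized SETH* states that there is no $\beta>0$ such that, for every fixed $\ell$, satisfiability of $\ell$-CNF formulas with $\nu$ variables can be decided with bounded error in time $O(2^{(1-\beta)\nu})$.

**Theorem 10.** *Assume randomized SETH. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. Let $B_N$ be batches with $\sigma(B_N)\ge2$ that are constructible in time $O(N)$ and have at most $N^\gamma$ endpoints for large $N$. For no constant $a$ does an $(a,\varepsilon)$-indexed selector guarantee $\sigma(B_N)-1$ iterations on $\mathcal I(B_N,N)$ for all large $N$.*

*Proof.* We will choose $\gamma\le\varepsilon/20$. Suppose that such a selector exists, with $a\ge2$ without loss of generality. Let $\varphi$ be an $\ell$-CNF formula with $\nu$ variables, and put
$$b=\lfloor \nu/(4a)\rfloor,\qquad N=\lceil 2^{(1+\varepsilon)b}\rceil\le2^{2b},\qquad B=B_N .$$

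*The instance.* For an assignment $x$ to the first $\nu-b$ variables, let $w(x)\in\{0,1\}^b$ be the lexicographically first completion that satisfies $\varphi$. Let $w(x)=0$ if there is none. By trying all completions, the function
$$f(x,R)=R\,w(x)$$
has a circuit of size $g=2^b\,\mathrm{poly}(\nu)$.

Since $k\le3u\le3N^\gamma$ for large $\nu$, we have $kg\le2^{(1+2\gamma)b}\mathrm{poly}(\nu)=o(N)$ and $ku^8\le3N^{9\gamma}=o(N)$. So all graphs $G_{(x,R)}$ belong to $\mathcal I(B,N)$.

Let $G_\circ$ be the graph of the construction with the wires into all literal gates omitted. We build and preprocess it once, in time $O(N^a)=O(2^{\nu/2})$.

Any $G_{(x,R)}$ is obtained from $G_\circ$ by $4(\nu-b+tb)=\mathrm{poly}(\nu)$ insertions. The graph $G_\circ$ has minimum degree at least $k$ and contains the anchor cliques. Core numbers never decrease under insertion, so $G_\circ$ and all intermediate graphs have the core table of Lemma 3. We can therefore perform these insertions, execute a blind run, and restore the preprocessed state by undoing all memory writes.

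*The algorithm.* For each $x$, run the algorithm of Lemma 6, answering a call $R$ by a blind run on $(x,R)$ with fresh random bits. Accept if some listed string completes $x$ to a satisfying assignment.

An unsatisfiable formula is never accepted. Suppose instead that $x$ has a satisfying completion. By Lemma 4, the probability that the blind run outputs $Rw(x)$ is at most $u^{-7}$, over a uniform $R$ and all random bits. By Markov's inequality, with probability at least $1/2$ over the preprocessing, the conditional probability is at most $2u^{-7}<2/(3M)$. In that case Lemma 6 finds $w(x)$ with probability at least $3/4$. So we accept with probability at least $3/8$, and a constant number of repetitions gives bounded error.

*The running time.* Each $x$ requires $(bM)^{O(1)}$ blind runs, each with fewer than $u^2$ iterations. The time for one $x$ is thus at most $u^{\kappa_2}N^{1-\varepsilon}\mathrm{poly}(\nu)$, for an absolute constant $\kappa_2$. Choose
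$$\gamma=\min\{\varepsilon/20,\ \varepsilon^2/(4\kappa_2)\}.$$
Then $u^{\kappa_2}\le2^{\varepsilon^2b/2}$, while $N^{1-\varepsilon}=O(2^{(1-\varepsilon^2)b})$. The total time is
$$O(2^{\nu/2})+2^{\nu-\varepsilon^2b/2}\,\mathrm{poly}(\nu)=2^{(1-\varepsilon^2/(8a))\nu}\,\mathrm{poly}(\nu).$$
The saving in the exponent does not depend on $\ell$, which contradicts randomized SETH. ∎

### D. Bounds in Terms of the Maximum Degree

Call a selector *cheap* if it makes $o(n)$ probes, or has polynomial work and polylogarithmic depth per iteration, or is $(a,\varepsilon)$-indexed for some constants $a$ and $\varepsilon>0$. In the next statement, the second case assumes $\mathsf P\not\subseteq\mathsf{RNC}$ and the third assumes randomized SETH.

**Corollary 11.** *Fix $\Delta\ge2$.*

*(i) Let $B$ consist of $\Delta$ disjoint stars with $\Delta$ edges each. No cheap selector guarantees $\Delta-1$ iterations on all graphs where two iterations suffice and core numbers remain at most 12.*

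*(ii) Let $\Delta$ be even, and let $B$ consist of $\Delta+1$ disjoint copies of $K_{\Delta+1}$. No cheap selector guarantees $\Delta$ iterations on all graphs where two iterations suffice.*

*Proof.* In (i) we have $d(B)=1$, so $k+2=12$, and Lemma 1(ii) gives $\sigma(B)=\Delta$. In (ii), a complete graph of odd order $\Delta+1$ has chromatic index $\Delta+1$, so $\sigma(B)=\Delta+1$. Apply Theorems 8–10 with $B_N=B$. ∎

Both batches have maximum degree $\Delta$. Both bounds are attained by inserting the classes of an optimal edge coloring.

In (i), $\Delta$ may also grow with $N$, since $u=\Delta(\Delta+1)$. Theorem 8 allows $\Delta=\Theta(N^{1/16})$, Theorem 9 allows any fixed power of $\log N$, and Theorem 10 allows $\Delta=\Theta(N^{\gamma/2})$. Thus a selector with $o(n)$ probes can be forced to use $\Omega(n^{1/16})$ iterations on instances where two suffice.

## VI. A Matching Incremental Algorithm

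The hard batches of Corollary 11 have many vertices of high degree. Algorithm 1 shows that this is necessary when $D$ is small.

Let $h=h(B)$, and let $X$ be the set of vertices with more than $h$ edges in $B$. By the definition of the h-index, $|X|\le h$. A vertex $x\in X$ is *active* while it has an uninserted edge. Let $hi(x)$ be the number of neighbors of $x$ in the final graph $G+B$ whose current core number exceeds that of $x$.

The algorithm first inserts the edges that avoid $X$. Afterwards, each iteration either finishes one vertex of $X$ or raises one active vertex at every core number that has one.

**Algorithm 1: StarInsert$(G,B,core())$**

1. Properly color the edges of $B$ that have no endpoint in $X$, using at most $h+1$ colors [18]. Insert one color class per iteration.
2. Number $X$ as $x_1,\dots,x_p$ in non-increasing order of current core number.
3. While some vertex of $X$ is active, perform one of the following iterations.
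   - *Closing.* If some active $x$ has $hi(x)\le core(x)+1$, choose one such $x$ and insert all its remaining edges.
   - *Lifting.* Otherwise, for each core number $i$ of an active vertex in parallel, take the active vertex $x$ of smallest index with $core(x)=i$. Select uninserted edges from $x$ to vertices of core number above $i$, until $x$ has exactly $i+1$ such neighbors. Insert all selected edges together.

**Performance Analysis.** The algorithm needs the neighbor sets of $X$ only. After the coloring, the selection in one iteration takes time linear in the total degree of $X$ in $G+B$. It remains to prove correctness and to count the iterations.

**Theorem 12.** *For every graph $G$ and batch $B$, Algorithm 1 makes at most $h(B)$ probes, inserts only unit sets, and finishes within*
$$D(G,B)+3h(B)\le D(G,B)+3\sqrt{2|B|}$$
*iterations.*

*Proof.* The edges colored in Step 1 form a graph of maximum degree at most $h$, so the coloring exists by Vizing's theorem. A matching is a unit set [2], because removing it lowers every degree by at most 1. A closing iteration satisfies Lemma 7 with $y_i=x$ for all $i$.

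Consider a lifting iteration on the current graph $H$, and let $x$ be the vertex chosen for core number $i$. In $H$, it has at most $i$ neighbors in $C_{i+1}(H)$, since otherwise it would belong to that core. In $G+B$, it has $hi(x)\ge i+2$ neighbors in this set. So the required selection is possible.

The selected edges of core number $i$ are exactly those selected for $x$. Any other selected edge at $x$ leads to a vertex of smaller core number. Hence Lemma 7 applies with $y_i=x$. Moreover, $x$ now has $i+1$ neighbors in $C_{i+1}(H)$, so its core number rises to $i+1$.

There are at most $p$ closing iterations. We bound the lifting iterations by a pipelining argument. Let $a_1\ge\dots\ge a_p$ be the core numbers in Step 2. We claim that, if $x_q$ is active at the start of the $r$-th lifting iteration, then after that iteration
$$core(x_q)\ge a_q+r-q+1. \tag{3}$$

We use induction on $r$. At the start of the $r$-th lifting iteration, every active $x_q$ has core number at least $a_q+r-q$. This is trivial for $r=1$ and follows from the induction hypothesis otherwise. If the inequality is strict for $x_q$, then (3) already holds. If it is an equality, every active $x_{q'}$ with $q'<q$ has core number at least
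$$a_{q'}+r-q'>a_q+r-q .$$
So $x_q$ is the vertex chosen for its core number, and it rises by 1. This proves (3).

No core number rises by more than $D=D(G,B)$ in total. If $p\ge1$, then (3) allows at most $D+p-1$ lifting iterations, and the total number of iterations is at most
$$(h+1)+p+(D+p-1)\le D+3h .$$
If $p=0$, the total is at most $h+1\le3h$. Finally, summing degrees in $B$ gives $h^2\le2|B|$. ∎

**Theorem 13.** *Fix a batch $B$ and an integer $D$ with $2\le D\le\Delta(B)$. Let $r^*$ be the least number of iterations that a selector making $o(n)$ probes can guarantee on all graphs $G$ with $D(G,B)\le D$. Then*
$$\max\{D,h(B)\}\le r^*\le D+3h(B).$$

*Proof.* The upper bound is Theorem 12. If $h(B)\ge2$, Lemma 1(i) and Theorem 8 give $r^*\ge\sigma(B)\ge h(B)$, because every graph in $\mathcal I(B,N)$ has $D(G,B)\le2$. It remains to exhibit a graph with $D(G,B)=D$, since that graph needs $D$ iterations.

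Let $v$ have degree $\Delta=\Delta(B)$ in $B$. Let $G$ be a disjoint union of cliques, one for each vertex of $V(B)$. The clique containing $v$ has $\Delta-D+1$ vertices, and the others have $\Delta+2$.

Vertices outside $V(B)$ keep their degrees when $B$ is inserted, and so they keep their core numbers. Therefore $C_{\Delta+2}(G+B)$ is contained in $V(B)$. It is empty, because $V(B)$ induces maximum degree $\Delta$. So the large cliques keep core number $\Delta+1$. The vertex $v$ gains exactly $\Delta$ neighbors in them, and its core number rises from $\Delta-D$ to $\Delta$. ∎

## VII. Conclusion

For insertions, no cheaply selected structure improves on matchings or superior edge sets in the worst case as a function of $\Delta$, even on instances where two iterations suffice. This is unconditional for selectors with few probes, and rests on standard hypotheses for parallel and indexed selectors. An improvement is possible when core numbers rise little and the batch has few vertices of high degree. With $o(n)$ probes, the optimal worst-case count is $\Theta(D+h(B))$ for every fixed batch and $2\le D\le\Delta$.

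Two questions remain. Our lower bounds require failure probability at most $u^{-7}$, and we do not know the optimal count when a constant failure probability is allowed. Theorem 10 also charges the selector for maintaining its index, and we do not know the optimal count when a peeling order is supplied for free after every iteration.

## Appendix

**Proof of Lemma 5.** This is the pairwise independence proof of the Goldreich–Levin theorem, due to Rackoff. Let $\ell=\lceil\log_2(b/\alpha^2+1)\rceil$ and $Q=2^\ell-1\ge b/\alpha^2$. Choose $s_1,\dots,s_\ell\in\{0,1\}^b$ uniformly and independently. For each nonempty $J\subseteq\{1,\dots,\ell\}$, put $r_J=\sum_{q\in J}s_q$. These $Q$ vectors are uniform and pairwise independent.

For each $J$ and each standard basis vector $e_i$, call the procedure on $r_J+e_i$ with fresh random bits. Let $v_{J,i}$ be the answer. For each $\beta\in\{0,1\}^\ell$, list the string whose $i$-th bit is the majority, over all $J$, of
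$$v_{J,i}+\sum_{q\in J}\beta_q .$$

Consider the choice $\beta_q=\langle s_q,w\rangle$. For each $i$, every vote equals $w_i$ with probability at least $1/2+\alpha$, and the votes are pairwise independent. By Chebyshev's inequality, the majority is wrong with probability at most $1/(4\alpha^2Q)\le1/(4b)$. A union bound shows that this listed string equals $w$ with probability at least $3/4$.

There are $bQ$ non-adaptive calls. The remaining computation consists of polynomially many sums and majorities, which can be evaluated in parallel within the stated bounds. ∎
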